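# Fitting unknown functions under a general loss: two counterexamples and a short consistency proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heike and Demetrescu state that, when an approximation of order $n\to\infty$ is fitted at $T$ nodes under a convex loss and $n/T\to0$, the fitted parameters are consistent in the $L_1$ vector norm. This statement is shown to be false, even for polynomials and noise-free data. A short proof is then given of a corrected statement: under their assumptions, the mean absolute error of the fitted function at the nodes vanishes in probability for every family linear in the parameters, and for nonlinear families that satisfy a counting condition. Parameter consistency is recovered under additional hypotheses.

**M.S.C. 2000:** 62G08, 62G20, 65D10.

**Key words:** convex loss, sieve approximation, consistency, counterexample.

## 1 Introduction

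When a function is approximated from its values at $T$ nodes, errors of different size and sign may have very different costs. It is then natural to choose the parameters by minimizing the mean cost at the nodes. Heike and Demetrescu [3] study this procedure for a convex loss and an approximation order $n$ that grows with $T$. Their main result, Proposition 1 of [3], asserts that $n/T\to0$ suffices for consistency of the fitted parameters in the $L_1$ vector norm.

That result cannot be proved at its stated strength, because it is false. We give two counterexamples, both using families named in [3]. In the first, the fitted constant term of a polynomial diverges without any noise, for every admissible loss and however slowly $n$ grows. In the second, Gaussian noise forces $n^2/T\to0$ for least squares with a bounded basis.

The main positive contribution of this note is a short proof that the fitted *values* are consistent in mean absolute error at the nodes. For linear families, nothing is added to the hypotheses of [3]. For nonlinear families we add a counting condition, and show that some such restriction is needed. The proof uses a finite partition of the real line and Hoeffding's inequality. It needs no smoothness of the loss, no bound on the parameters and no further moments. We then recover the parameter convergence claimed in [3] in two settings: under a further separation condition, and for bounded, well-conditioned bases when $n^2/T\to0$ and curvature, moment and bias conditions hold.

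Regression with a growing number of parameters was studied by Huber [5], Yohai and Maronna [16] and Portnoy [10], under regularity conditions on loss and design. For consistency of fitted functions, see Nemirovskii, Polyak and Tsybakov [9] and, for least squares, van de Geer and Wegkamp [13]. The closest result we know is Theorem 4.3 of Smucler [11]. It also needs only $n/T\to0$, but concerns an exactly linear model, a bounded, smooth, symmetric loss and symmetric unimodal noise.

The ingredients of our proof are classical. Compactification and local infima come from Wald [15]; see Bücher, Segers and Staud [1] for a recent treatment with fixed nodes. The union bound over patterns is that of Vapnik and Chervonenkis [14]. The point that lower bounds on an empirical loss need little integrability is emphasized by Mendelson [7].

## 2 The fitting problem

We first restate the five assumptions of [3]. The nodes $x_1,\dots,x_T\in D\subset\mathbb R$ are nonrandom and may depend on $T$. Limits are taken as $T\to\infty$ with $n=n(T)\to\infty$.

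**Assumption 1.** *The data are $y_t=f(x_t)+\varepsilon_t$, where the $\varepsilon_t$ are independent copies of a random variable $\varepsilon$.*

The case $\varepsilon=0$ is expressly admitted in [3].

**Assumption 2.** *The empirical distribution of the nodes converges to a probability distribution.*

**Assumption 3.** *The approximating functions $f_n(x,\theta)$ are Lipschitz in $\theta\in\mathbb R^{n+1}$. For each $f$ in a given set, there is a unique sequence $\tilde\theta_0,\tilde\theta_1,\dots$ such that, with $\tilde\theta=(\tilde\theta_0,\dots,\tilde\theta_n)'$,*
$$a_n:=\sup_{x\in D}|f_n(x,\tilde\theta)-f(x)|\to0 .$$

**Assumption 4.** *The loss $\mathcal L$ is continuous and convex, vanishes at $0$, decreases on $\mathbb R_-$ and increases on $\mathbb R_+$.*

We read monotonicity strictly, so that $\mathcal L(u)>0$ for $u\ne0$.

**Assumption 5.** *The function $R(b)=E\mathcal L(\varepsilon-b)$ is finite on $\mathbb R$, and its only minimizer is $b=0$.*

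Denote the errors at the nodes, the mean loss and the mean absolute error by
$$v_t(\theta)=f_n(x_t,\theta)-f(x_t),\qquad Q(\theta)=\frac1T\sum_{t=1}^T\mathcal L(\varepsilon_t-v_t(\theta)),\qquad \Delta(\theta)=\frac1T\sum_{t=1}^T|v_t(\theta)| .$$
The estimator $\hat\theta$ is any measurable minimizer of $Q$ over $\mathbb R^{n+1}$; as in [3], we suppose that one exists. The claim of [3] is that Assumptions 1 through 5 and $n/T\to0$ imply
$$\|\hat\theta-\tilde\theta\|_1\xrightarrow{p}0. \tag{1}$$

We call the family *linear* if $f_n(x,\theta)=\sum_{i=0}^n\theta_i\varphi_i(x)$. In that case, $X$ denotes the $T\times(n+1)$ matrix with entries $\varphi_i(x_t)$.

For general families we need one more condition. Let $N_T$ be the maximum, over thresholds $u\in\mathbb R^T$, of the number of distinct sets $\{t: f_n(x_t,\theta)>u_t\}$ obtained as $\theta$ varies.

**Assumption 6.** *$T^{-1}\log N_T\to0$.*

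For linear families this follows from $n/T\to0$, see Lemma 1.

## 3 Divergence results

We begin with Taylor polynomials. Let $J=[3/4,1]$, let $D$ be any interval with $J\subset D\subset[-1,1]$, and put
$$f(x)=\frac1{5/4-x},\qquad f_n(x,\theta)=\sum_{i=0}^n\theta_ix^i,\qquad \varepsilon=0. \tag{2}$$
Assumption 3 holds with $\tilde\theta_i=(4/5)^{i+1}$. Indeed, the geometric series converges uniformly on $D$, its coefficients are unique by the identity theorem, and $f_n$ has Lipschitz constant $1$ with respect to $\|\cdot\|_1$. Assumptions 1 and 5 hold for every loss satisfying Assumption 4. Any equidistributed sequence of distinct nodes in $J$ satisfies Assumption 2.

**Proposition 1.** *In the setting (2), for every loss satisfying Assumption 4 and any $T>n$ distinct nodes in $J$, a minimizer of $Q$ exists, and every minimizer satisfies*
$$|\hat\theta_0-\tilde\theta_0|\ge(3/2)^n .$$
*In particular, Proposition 1 of [3] is false.*

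*Proof.* The matrix $X$ has full column rank and $\mathcal L(u)\to\infty$ as $|u|\to\infty$. Hence $Q$ is coercive and has a minimizer. Let $p=f_n(\cdot,\hat\theta)$.

We first show that $f-p$ has at least $n+1$ zeros in $J$, counted with multiplicity. Otherwise, factoring out the zeros gives $f-p=qg$, where $q$ is a polynomial of degree at most $n$ and $g$ is continuous and positive on $J$. For $0<\eta<\min_Jg$,
$$f-(p+\eta q)=(1-\eta/g)(f-p)\quad\text{on }J.$$
Replacing $p$ by $p+\eta q$ thus multiplies each residual by a factor in $(0,1)$. Some residual is nonzero, since $T>n$. The loss therefore strictly decreases, a contradiction.

Let $z_0,\dots,z_n\in J$ be such zeros. The function $(5/4-x)(f(x)-p(x))=1-(5/4-x)p(x)$ is a polynomial of degree at most $n+1$, with value $1$ at $x=5/4$. Consequently,
$$1-(5/4-x)p(x)=\prod_{i=0}^n\frac{x-z_i}{5/4-z_i}.$$
At $x=0$, each factor has modulus at least $3/2$. Hence $\frac54|\tilde\theta_0-\hat\theta_0|\ge(3/2)^{n+1}$, which gives the bound. □

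The first step is a classical interpolation property of best approximations; compare Motzkin and Walsh [8].

**Remark 1.** *The proof in [3] uses a convexity lemma valid on compact sets in a fixed dimension, and then continuity of the arg min operator. The latter requires the minimum to be separated uniformly in $n$, which uniqueness of $\tilde\theta$ does not ensure. In the setting (2), both $Q(\hat\theta)$ and $Q(\tilde\theta)$ tend to zero while the two vectors move apart.*

Noise is a second obstacle, and it affects orthogonal bases too.

**Proposition 2.** *Let the family be linear with $|\varphi_i|\le1$, and let $X$ have full column rank. Under Assumptions 1 and 3, with $\mathcal L(u)=u^2$ and standard normal $\varepsilon$,*
$$P\left(\|\hat\theta-\tilde\theta\|_1\ge\frac{n+1}{8\sqrt T}\right)\ge\frac12 .$$
*In this setting, (1) therefore requires $n^2/T\to0$.*

*Proof.* Each $\hat\theta_i$ is normal with variance $((X'X)^{-1})_{ii}\ge1/(X'X)_{ii}\ge1/T$. Its density is at most $\sqrt{T/(2\pi)}$, so the event $|\hat\theta_i-\tilde\theta_i|<1/(4\sqrt T)$ has probability less than $1/4$. By Markov's inequality, with probability at least $1/2$, at most half of these $n+1$ events occur. The remaining coordinates give the bound. □

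For instance, take Chebyshev polynomials on $[-1,1]$, $f=0$, distinct equidistributed nodes and $n=\lfloor T^{2/3}\rfloor$. All hypotheses of [3] hold, and (1) fails.

## 4 Convergence results

We first verify Assumption 6 for linear families, using Schläfli's counting recursion (see Cover [2]).

**Lemma 1.** *If $g_1,\dots,g_T$ are affine functions on $\mathbb R^d$ and $1\le d\le T$, there are at most $(eT/d)^d$ distinct sets $\{t:g_t(\theta)>0\}$. Hence every linear family satisfies Assumption 6 when $n/T\to0$.*

*Proof.* For all $T,d\ge0$, let $M(T,d)$ be the largest possible number of such sets, so that $M(0,d)=M(T,0)=1$. The conditions $g_t>0$ or $g_t\le0$, for $t<T$, divide $\mathbb R^d$ into convex cells. A cell is split by $g_T$ only if $g_T$ is nonconstant and the cell meets the hyperplane $g_T=0$. Thus
$$M(T,d)\le M(T-1,d)+M(T-1,d-1).$$
By induction, $M(T,d)\le s^{-d}(1+s)^T$ for $0<s\le1$. Taking $s=d/T$ gives the bound. With $d=n+1$, it yields $T^{-1}\log N_T\le(d/T)\log(eT/d)\to0$. □

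**Proposition 3.** *Under Assumptions 1 and 3 through 6,*
$$\frac1T\sum_{t=1}^T\left|f_n(x_t,\hat\theta)-f(x_t)\right|\xrightarrow{p}0 .$$
*For linear families, Assumption 6 may be replaced by $n/T\to0$.*

*Proof.* We bound the loss from below by finitely many bounded functions of the noise, apply a union bound, and then compare $\hat\theta$ with $\tilde\theta$.

*Step 1.* Fix $\delta>0$. Both $R$ and $\mathcal L$ are convex with unique minimizer $0$. Hence there are $c,C>0$ such that, for all real $b$ and $u$,
$$R(b)>R(0)+c(|b|-\delta),\qquad \mathcal L(u)\ge2c|u|-C. \tag{3}$$
In particular, $E|\varepsilon|<\infty$. Define
$$W(z,b)=\mathcal L(z-b)-c|b|+c|z|+C,\qquad m=R(0)+cE|\varepsilon|+C-c\delta .$$
The second inequality in (3) gives $W(z,b)\ge c|z-b|$. With $W(z,\pm\infty)=\infty$, the function $W(z,\cdot)$ is thus continuous from $[-\infty,\infty]$ to $[0,\infty]$. By the first inequality in (3), $EW(\varepsilon,b)>m$ for every real $b$, and this is trivially true at $b=\pm\infty$.

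As an open neighborhood $I$ shrinks to $b$ and $K\uparrow\infty$, the bounded function
$$w(z)=\min\Big\{K,\ \inf_{b'\in I}W(z,b')\Big\}$$
increases to $W(z,b)$. By monotone convergence, each $b\in[-\infty,\infty]$ has a pair $I,K$ with $Ew(\varepsilon)>m$. By compactness, there are points $-\infty=s_0<s_1<\dots<s_k=\infty$ such that each $[s_{j-1},s_j]$ lies in one of these neighborhoods. We obtain constants $K,\eta>0$ and measurable functions $w_1,\dots,w_k:\mathbb R\to[0,K]$, none depending on $T$, with
$$Ew_j(\varepsilon)\ge m+\eta,\qquad W(z,b)\ge w_j(z)\quad\text{for all }z\in\mathbb R,\ b\in(s_{j-1},s_j]. \tag{4}$$

*Step 2.* Assign to each $\theta$ the word $(j_1,\dots,j_T)$ defined by $v_t(\theta)\in(s_{j_t-1},s_{j_t}]$. This word is determined by the $k-1$ sets $\{t:f_n(x_t,\theta)>f(x_t)+s_j\}$, $0<j<k$. The possible words therefore form a nonrandom collection of size at most $N_T^{k-1}$.

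Hoeffding's inequality [4] states that an average of $T$ independent $[0,K]$-valued variables falls $\eta$ or more below its mean with probability at most $\exp(-2T\eta^2/K^2)$. Apply it to $T^{-1}\sum_tw_{j_t}(\varepsilon_t)$ for each word. By (4), outside an event of probability at most $N_T^{k-1}\exp(-2T\eta^2/K^2)$,
$$\frac1T\sum_{t=1}^TW(\varepsilon_t,v_t(\theta))>m\quad\text{for all }\theta .$$
The exceptional probability tends to zero by Assumption 6. Written out, the last inequality is
$$c\,\Delta(\theta)<c\delta+Q(\theta)-R(0)+c\left(\frac1T\sum_{t=1}^T|\varepsilon_t|-E|\varepsilon|\right)\quad\text{for all }\theta. \tag{5}$$

*Step 3.* Since $|v_t(\tilde\theta)|\le a_n\to0$,
$$E\left|Q(\tilde\theta)-\frac1T\sum_{t=1}^T\mathcal L(\varepsilon_t)\right|\le E\sup_{|b|\le a_n}|\mathcal L(\varepsilon-b)-\mathcal L(\varepsilon)|\to0 .$$
Here we used dominated convergence, with the integrable bound $\mathcal L(\varepsilon-1)+\mathcal L(\varepsilon+1)$ once $a_n\le1$. The law of large numbers now gives $Q(\hat\theta)\le Q(\tilde\theta)=R(0)+o_p(1)$, and it shows that the last term of (5) is $o_p(1)$. Taking $\theta=\hat\theta$ in (5) yields $P(\Delta(\hat\theta)>2\delta)\to0$. As $\delta$ was arbitrary, the first assertion follows. The second follows from Lemma 1. □

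**Remark 2.** *Of Assumption 3, the proof uses only the existence of parameter vectors with $a_n\to0$. Whenever these exist, it also covers networks with one hidden layer of $p$ rectified linear units and $p/T\to0$. Such a network is affine on each of $p+1$ consecutive, possibly empty, blocks of the ordered nodes. Applying Lemma 1 to each choice of blocks gives, for large $T$,*
$$N_T\le\binom{T+p}{p}\left(\frac{eT}{2p+2}\right)^{2p+2}=e^{o(T)}.$$

**Remark 3.** *The condition $n/T\to0$ for linear families cannot be weakened. In the setting of Proposition 2, take $f=0$ and let $\Pi$ be the orthogonal projection onto the range of $X$. Then $E\Delta(\hat\theta)^2\le1$ and*
$$E\Delta(\hat\theta)=\sqrt{2/\pi}\ \frac1T\sum_t\Pi_{tt}^{1/2}\ge\sqrt{2/\pi}\ \frac{n+1}{T}.$$
*By uniform integrability, $\Delta(\hat\theta)\xrightarrow{p}0$ forces $n/T\to0$.*

**Remark 4.** *For nonlinear families, Assumption 6 cannot be replaced by $n/T\to0$. Take $D=[0,1]$, a sequence of distinct equidistributed nodes in $(0,1]$, $f=0$, squared loss, and $\varepsilon=\pm1$ with equal probabilities. Only countably many functions on $(0,1]$ equal $\pm1$ at finitely many nodes and vanish elsewhere. Let $\gamma_s$, $s\in\mathbb R$, be a polygonal path through all of them, $1$-Lipschitz in the supremum norm, with $\gamma_0=0$. Put $f_n(x,\theta)=\gamma_{\theta_0}(x)$ for $x>0$ and $f_n(0,\theta)=\|\theta\|_1$. Assumptions 1 through 5 hold with $\tilde\theta=0$. Yet every minimizer interpolates the noise, so $\Delta(\hat\theta)=1$.*

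We now return to the parameters, and supply the separation mentioned in Remark 1.

**Corollary 1.** *Under the hypotheses of Proposition 3, let $\|\cdot\|$ be a norm on each $\mathbb R^{n+1}$ such that, for every $\delta>0$,*
$$\liminf_{T\to\infty}\ \inf_{\|\theta-\tilde\theta\|\ge\delta}\Delta(\theta)>0. \tag{6}$$
*Then $\|\hat\theta-\tilde\theta\|\xrightarrow{p}0$. In particular, (6) for the norm $\|\cdot\|_1$ implies (1).*

*Proof.* By (6), there is $\kappa>0$ such that, for large $T$, $\|\hat\theta-\tilde\theta\|\ge\delta$ implies $\Delta(\hat\theta)\ge\kappa$. The probability of the latter event tends to zero. □

For a linear family, $\Delta(\tilde\theta+h)$ differs from $T^{-1}\|Xh\|_1$ by at most $a_n$. So (6) holds for $\|\cdot\|_1$ if, for example, the $\varphi_i$ have disjoint supports and $\min_{i\le n}T^{-1}\sum_t|\varphi_i(x_t)|$ stays away from zero.

For Chebyshev polynomials at the nodes $x_t=\cos((2t-1)\pi/(2T))$, with $n<T$, we have $T^{-1}X'X=\operatorname{diag}(1,\frac12,\dots,\frac12)$. Hence $\max_i|h_i|\le2T^{-1}\|Xh\|_1$, and the claim of [3] becomes true in this case if $\|\cdot\|_1$ is replaced by the maximum norm.

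For $\|\cdot\|_1$ itself, however, (6) fails whenever $|\varphi_i|\le1$: independent random signs in $h_i=\pm1/(n+1)$ give $E\,T^{-1}\|Xh\|_1\le(n+1)^{-1/2}$. We treat bounded bases under stronger hypotheses, by the standard method of localizing a convex criterion (see van de Geer [12]).

**Proposition 4.** *Let Assumptions 1 and 3 through 5 hold for a linear family with $|\varphi_i|\le1$. Suppose that, for some constants $\lambda,c_1,c_2>0$,*

*(i) the smallest eigenvalue of $T^{-1}X'X$ is at least $\lambda$ for all large $T$;*

*(ii) $c_1b^2\le R(b)-R(0)\le c_2b^2$ for $|b|\le1$;*

*(iii) $EH(\varepsilon)^2<\infty$, where $H(z)$ is the Lipschitz constant of $b\mapsto\mathcal L(z-b)$ on $[-1,1]$.*

*If $n^2/T\to0$ and $na_n^2\to0$, then (1) holds.*

*Proof.* Let $\sigma_t$ be independent uniform random signs, independent of the noise. We use two inequalities from Ledoux and Talagrand [6, Lemma 6.3 and Theorem 4.12]. The symmetrization inequality states that, for independent continuous processes $Z_t$ on a compact set, with integrable suprema of $|Z_t|$,
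$$E\sup_h\Big|\sum_t(Z_t(h)-EZ_t(h))\Big|\le2E\sup_h\Big|\sum_t\sigma_tZ_t(h)\Big|.$$
The contraction inequality states that, for bounded $U\subset\mathbb R^T$ and nonrandom $H_t$-Lipschitz functions $\psi_t$ with $\psi_t(0)=0$,
$$E\sup_{u\in U}\Big|\sum_t\sigma_t\psi_t(u_t)\Big|\le2E\sup_{u\in U}\Big|\sum_t\sigma_tH_tu_t\Big|.$$

Fix $0<\delta<1/2$, and put $d=n+1$, $\rho=\delta\sqrt{\lambda/d}$ and $B=\{h:\|Xh\|_2\le\rho\sqrt T\}$. Note that $a_n=o(\rho)$, and take $T$ so large that (i) holds and $a_n\le1/2$. Every $h\in B$ satisfies
$$\max_t|(Xh)_t|\le\|h\|_1\le\sqrt d\,\|h\|_2\le\delta ,$$
and hence $|v_t(\tilde\theta+h)|\le1$.

Let $G(h)=Q(\tilde\theta+h)-Q(\tilde\theta)$. By (ii), for large $T$ and all $h$ on the boundary of $B$,
$$EG(h)\ge c_1(\rho-a_n)^2-c_2a_n^2\ge c_1\rho^2/2 .$$
Let $\Pi$ be the orthogonal projection onto the range of $X$, and put $\xi_t=\sigma_tH(\varepsilon_t)$. Then $E\|\Pi\xi\|_2^2=d\,EH(\varepsilon)^2$. Symmetrization, followed by contraction conditionally on the noise, gives
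$$E\sup_B|G-EG|\le\frac4T\,E\sup_{h\in B}|\xi'Xh|=\frac{4\rho}{\sqrt T}\,E\|\Pi\xi\|_2\le4\rho\sqrt{\frac{d\,EH(\varepsilon)^2}{T}} .$$
The right side is $o(\rho^2)$ because $d^2/T\to0$. By Markov's inequality, with probability tending to one, $G>0$ on the whole boundary of $B$. Since $G$ is convex and $G(0)=0$, all its minimizers then lie in $B$, so that $\|\hat\theta-\tilde\theta\|_1\le\delta$. □

**Remark 5.** *Chebyshev polynomials at the nodes above, with $f=0$, squared loss and standard normal noise, satisfy (i)–(iii) and $a_n=0$. By Propositions 2 and 4, (1) holds in this case if and only if $n^2/T\to0$. The growth condition of Proposition 4 is therefore sharp.*

## 5 Concluding remarks

The hypotheses of [3] do not imply convergence of the fitted parameters, and slower growth of the approximation order does not repair the claim. For linear families, the same hypotheses do imply convergence of the fitted values in mean absolute error at the nodes. This extends to nonlinear families under Assumption 6. It is a different conclusion from (1), which we obtain only under the additional hypotheses of Corollary 1 or Proposition 4. The case of fixed $n$, treated in Proposition 2 of [3], has not been examined here.
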